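\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathscr{X}}
\newcommand{\Y}{\mathscr{Y}}
\newcommand{\Z}{\mathscr{Z}}
\newcommand{\Hs}{\mathscr{H}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\HC}{HS\"{C}IC}
\title{On the Sharp Equivalence of Distance and Kernel Measures\\ of Conditional Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional dependence is commonly measured either by the conditional distance covariance or by the Hilbert--Schmidt norm of a conditional cross-covariance operator. \citet{SS} related the two in a vanishing-bandwidth limit, for a Euclidean conditioning variable with a density. We prove non-asymptotic two-sided inequalities that need no assumption on the law of the conditioning variable. With a fixed conditioning kernel, the two measures can be equivalent only if this variable is discrete. Once that kernel is optimized, they are equivalent on all separable spaces of negative type. For Euclidean distances on $\R^p$ and $\R^q$, if the optimized kernel measure is at most $\eps$, then the largest possible averaged squared conditional distance covariance has exact order $\eps^{1/(\max(p,q)+1)}$ when $p\ne q$, and $(\eps\log(1/\eps))^{1/(p+1)}$ when $p=q$. This holds under a bound on moments of any order above two, and fails at order two. We also find the exact order for powers of the Euclidean distance and for Gaussian kernels, and show that a change of coordinates in the conditioning variable can replace the optimization of its kernel.
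\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} conditional distance covariance, reproducing kernel Hilbert space, conditional cross-covariance operator, kernel selection, hyperbolic cross}

\section{Introduction}
Deciding whether $X$ and $Y$ are independent given $Z$ is a basic step in causal discovery, variable selection and dimension reduction. Two families of nonparametric measures are in common use for this purpose.

The first family is built from distances. Distance covariance \citep{SRB} was extended to metric spaces by \citet{Lyons}. \citet{Wang} applied it to the conditional law of $(X,Y)$ given $Z=z$, which gives the \emph{conditional distance covariance} (CdCov) $\V(z)$. Its version for semimetrics of negative type is called gCdCov. Averaging over $Z$ gives the single number $D=\E\V^2(Z)$.

The second family is built from reproducing kernel Hilbert spaces (RKHS). Applying the Hilbert--Schmidt independence criterion \citep{Gretton} to conditional laws gives a function of $z$ called HSCIC \citep{SS,PM}. Tests more often use the squared Hilbert--Schmidt norm of a conditional cross-covariance operator \citep{FBJ,Zhang}. This quantity, called \HC, also depends on a kernel $k_\Z$ for the conditioning variable. We denote it by $H(k_\Z)$.

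Without conditioning, the two families coincide \citep{Sej}. \citet{SS} took up the conditional case. Their Theorem~1 identifies gCdCov with HSCIC, and their Theorem~2 writes \HC\ as a double integral over the conditioning variable. From this they recover density-weighted versions of gCdCov as the bandwidth of $k_\Z$ tends to zero, for Euclidean $Z$ and under continuity conditions (their Corollaries~3 and~4). Outside these limits they obtain no comparison, and they conclude that the two families fall short of being equivalent.

The later results we know of bound the kernel measure from above. For the related problem of comparing two conditional distributions, \citet{Huang} and \citet{MCS} prove analogues of $H(k_\Z)\le \E[k_\Z(Z,Z)]\,D$. \citet{He} show with an oscillating example that a poorly chosen $k_\Z$ can hide the dependence, and propose to select $k_\Z$ from data. \citet{SHB} optimize a weight function of $Z$ for scalar conditional covariances. That some weight detects any given conditional dependence is a form of the characterization of \citet{Daudin}; see \citet{He}. These results do not say how large \HC\ can be made when $D$ is known to be large. We answer this question, in terms of
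\[
H^*=\sup\{H(k_\Z):\ \E k_\Z(Z,Z)\le1\}.
\]

Our contributions are as follows. First, Theorem~\ref{thm:fixed} characterizes when $H(k_\Z)\to0$ implies $D\to0$ for a fixed $k_\Z$. The law of $Z$ must be purely atomic, so some optimization is unavoidable in general. Second, Theorem~\ref{thm:general} shows that, under the moment conditions of \citet[Theorem~2]{SS}, $H^*$ and $D$ control each other through a modulus that depends only on the marginals of $X$ and $Y$. Third, our main result, Theorem~\ref{thm:main}, finds the optimal modulus for powers of Euclidean distances. For CdCov on $\R^p\times\R^q$, with bounded moments of some order $s>2$, it reads
\[
H^*\ \le\ D\ \le\ C\begin{cases}(H^*)^{1/(\max(p,q)+1)},&p\ne q,\\[2pt] \big(H^*\log(e+1/H^*)\big)^{1/(p+1)},&p=q.\end{cases}
\]
The constant does not depend on the dimension or the law of $Z$, and no regularity in $z$ is assumed. The exponent, the logarithm and the condition $s>2$ are all optimal. Theorem~\ref{thm:gauss} gives the optimal modulus for Gaussian kernels. Fourth, Theorem~\ref{thm:rep} proves a sharp equivalence in which the conditioning kernel is fixed and the coordinates of $Z$ are changed.

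Section~\ref{sec:not} fixes notation. Sections~\ref{sec:dist} and~\ref{sec:ker} introduce the two families and treat a fixed conditioning kernel. The inequalities are proved in Sections~\ref{sec:rel} and~\ref{sec:rep}.

\section{Definition and Notation}\label{sec:not}
The variables $X,Y,Z$ take values in standard Borel spaces $\X,\Y,\Z$, where $\X$ and $\Y$ have at least two points each. Kernels are real, measurable and positive definite, with separable RKHS. We write $\varphi(x)=k_\X(\cdot,x)\in\Hs_\X$ and $\psi(y)=k_\Y(\cdot,y)\in\Hs_\Y$, and identify Hilbert--Schmidt operators with elements of $\Hs=\Hs_\X\otimes\Hs_\Y$.

Throughout, $\rho_\X$ and $\rho_\Y$ are semimetrics (symmetric, nonnegative, and zero exactly on the diagonal) matched to the kernels by
\[
\rho_\X(x,x')=\tfrac12\|\varphi(x)-\varphi(x')\|^2,\qquad \rho_\Y(y,y')=\tfrac12\|\psi(y)-\psi(y')\|^2 .
\]
Every semimetric $\rho$ of negative type is matched in this way to its distance-induced kernel $\rho(x,x_0)+\rho(x',x_0)-\rho(x,x')$.

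For finite signed measures $\mu$ on $\X$ and $\sigma$ on $\X\times\Y$, put
\[
\varphi(\mu)=\int\varphi\,d\mu,\qquad \Phi(\sigma)=\int\varphi(x)\otimes\psi(y)\,d\sigma(x,y)
\]
when these Bochner integrals exist. The total mass of $|\sigma|$ is $\|\sigma\|_\TV$. On Euclidean spaces, $|\cdot|$ is the norm, $e_1$ is the first basis vector, and $\hat\mu(t)=\int e^{i\langle t,x\rangle}d\mu(x)$. For a square-integrable random element $W$ of $\Hs$, let
\[
\lambda(W)=\sup_{\|F\|\le1}\E\langle W,F\rangle^2=\sup_{\E\eta^2\le1}\|\E[\eta W]\|^2 ,
\]
where $\eta$ ranges over real random variables. For a bounded operator $A$ we have $\lambda(AW)\le\|A\|^2\lambda(W)$. For an orthogonal projection $\Pi$ of rank $N$ we have $\E\|\Pi W\|^2\le N\lambda(W)$. Positive constants $c,C$ may change from line to line.

\section{Conditional Distance Covariance}\label{sec:dist}
As in \citet[Theorem~2]{SS}, we always assume
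\begin{equation}\label{eq:mom}
\E k_\X(X,X)^2<\infty,\qquad \E k_\Y(Y,Y)^2<\infty,\qquad \E k_\Z(Z,Z)<\infty .
\end{equation}
Let $\Delta_z=P_{XY|Z=z}-P_{X|Z=z}\otimes P_{Y|Z=z}$, a signed measure whose two marginals vanish. Define
\[
h(z,z')=\iint\rho_\X(x,x')\rho_\Y(y,y')\,d\Delta_z(x,y)\,d\Delta_{z'}(x',y').
\]
The gCdCov and its mean square are given by $\V^2(z)=h(z,z)$ and $D=\E\V^2(Z)$. Euclidean distances give CdCov.

For $f,g\ge0$, the Cauchy--Schwarz inequality bounds $\int f(x)g(y)\,d|\Delta_Z|$ by $2(\E[f(X)^2|Z]\,\E[g(Y)^2|Z])^{1/2}$. Hence
\begin{equation}\label{eq:cs}
\E\Big(\int f(x)g(y)\,d|\Delta_Z|\Big)^2\le4\big(\E f(X)^4\,\E g(Y)^4\big)^{1/2}.
\end{equation}

Our examples use the following construction.

\begin{remark}\label{rem:real}
Let $\mu$ and $\nu$ be finitely supported signed measures on $\X$ and $\Y$, each with mass zero and total variation at most one. Then $\mu=\frac12(\mu_1-\mu_2)$ for the probability measures $\mu_{1,2}=2\mu^\pm+(1-\|\mu\|_\TV)\delta_{x_0}$, where $x_0$ is any point, and likewise $\nu=\frac12(\nu_1-\nu_2)$. The conditional law $\frac12(\mu_1\otimes\nu_1+\mu_2\otimes\nu_2)$ has $\Delta_z=\mu\otimes\nu$. We will let $\mu,\nu$ depend on an auxiliary random vector. If $P_Z$ is non-atomic, a vector with any prescribed law can be realized as a Borel function of $Z$.
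\end{remark}

\section{Kernel Measures of Conditional Independence}\label{sec:ker}
We first recall the identities of \citet{SS} and express $H^*$ through distances. We then determine what a fixed conditioning kernel can achieve.

\subsection{The conditional cross-covariance operator}
Let $S_z=\Phi(\Delta_z)$, the cross-covariance of $\varphi(X)$ and $\psi(Y)$ given $Z=z$. It is denoted $\dot\Sigma_{YX|Z=z}$ by \citet{SS}. By \eqref{eq:mom} and \eqref{eq:cs}, $\E\|S_Z\|^2<\infty$. With $\ddot X=(X,Z)$, the conditional cross-covariance operator is $\Sigma_{Y\ddot X|Z}=\E[S_Z\otimes k_\Z(\cdot,Z)]$.

The difference $\rho_\X\rho_\Y-k_\X k_\Y$ is a sum of terms that each omit one of $x,y,x',y'$. Such terms integrate to zero against measures with vanishing marginals. This gives Theorems~1 and~2 of \citet{SS}: for almost all $z,z'$,
\[
h(z,z')=\langle S_z,S_{z'}\rangle,\qquad \V(z)=\|S_z\|,
\]
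and
\begin{equation}\label{eq:H}
H(k_\Z):=\|\Sigma_{Y\ddot X|Z}\|_{HS}^2=\iint k_\Z(z,z')h(z,z')\,dP_Z(z)\,dP_Z(z').
\end{equation}
We write $\eta\otimes\eta$ for the rank-one kernel $\eta(z)\eta(z')$.

\begin{proposition}\label{prop:spec}
The integral operator with kernel $h$ on $L^2(P_Z)$ has trace $D$ and largest eigenvalue $H^*=\lambda(S_Z)$. In particular $H^*\le D$. The supremum defining $H^*$ is attained at a rank-one kernel, and $D=\sum_jH(\eta_j\otimes\eta_j)$ for every orthonormal basis $(\eta_j)$ of $L^2(P_Z)$.
\end{proposition}
\begin{proof}
Define $A:L^2(P_Z)\to\Hs$ by $A\eta=\E[\eta(Z)S_Z]$. Then $A^*F(z)=\langle S_z,F\rangle$, so $A^*A$ has kernel $h$, $\|A\|_{HS}^2=D$ and $\|A\|^2=\lambda(S_Z)$. Also $H(\eta\otimes\eta)=\|A\eta\|^2$. This gives the series for $D$, and shows that a top eigenfunction attains the value $\|A\|^2$. Finally, if $(f_j)$ is an orthonormal basis of the RKHS of $k_\Z$, then
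\[
H(k_\Z)=\sum_j\|Af_j\|^2\le\|A\|^2\sum_j\E f_j(Z)^2=\|A\|^2\,\E k_\Z(Z,Z).\qedhere
\]
\end{proof}

\subsection{A fixed conditioning kernel}
The necessity part of the next result is a general form of the oscillation effect observed by \citet{He}.

\begin{theorem}\label{thm:fixed}
Let $k_\X$ and $k_\Y$ be bounded, and fix $P_Z$ and $k_\Z$. The following are equivalent.
\begin{itemize}
\item[(a)] Along every sequence of laws with $Z$-marginal $P_Z$, $H(k_\Z)\to0$ implies $D\to0$.
\item[(b)] $P_Z$ is purely atomic, and $B\eta=\E[\eta(Z)k_\Z(\cdot,Z)]$ is injective on $L^\infty(P_Z)$.
\end{itemize}
\end{theorem}
\begin{proof}
Take $\mu=\frac12(\delta_x-\delta_{x'})$ and $\nu=\frac12(\delta_y-\delta_{y'})$ with $x\ne x'$ and $y\ne y'$, so that $c=\|\Phi(\mu\otimes\nu)\|^2>0$. For $|\eta|\le1$, Remark~\ref{rem:real} gives a law with $\Delta_z=\eta(z)\mu\otimes\nu$. It has $D=c\,\E\eta(Z)^2$ and $H(k_\Z)=c\|B\eta\|^2$. Thus (a) forces injectivity.

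Suppose the complement $E$ of the set of atoms has positive probability. Then there are pairwise orthogonal functions $\eta_n$ with $|\eta_n|=1_E$. Since $B$ is Hilbert--Schmidt on $L^2(P_Z)$, we have $B\eta_n\to0$, while $D=cP_Z(E)$ for all $n$. So (a) implies (b).

Now assume (b), and suppose that $H_n(k_\Z)\to0$ but $D_n\not\to0$. The $S^{(n)}_z$ are uniformly bounded. By dominated convergence there are an atom $z_0$ and a subsequence along which $\|S^{(n)}_{z_0}\|\ge c'>0$. Let $F_n=S^{(n)}_{z_0}/\|S^{(n)}_{z_0}\|$ and $\eta_n(z)=\langle S^{(n)}_z,F_n\rangle$. Along a further subsequence, $\eta_n$ converges at every atom to a bounded $\eta$ with $\eta(z_0)\ge c'$. But $\|B\eta_n\|^2\le H_n(k_\Z)\to0$, so $B\eta=0$, which contradicts (b).
\end{proof}

\section{Relation between RKHS and distance-based measures}\label{sec:rel}
We now bound $D$ in terms of $H^*$, first on general spaces and then with the optimal modulus for the two standard choices of geometry.

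\subsection{Spaces of negative type}
Let $d_n(X)=\inf_\Pi(\E\|\varphi(X)-\Pi\varphi(X)\|^4)^{1/2}$, the infimum being over orthogonal projections of rank at most $n$. Define $d_n(Y)$ likewise, and put
\[
r_n=d_n(X)d_0(Y)+d_0(X)d_n(Y).
\]
These numbers depend on the law only through $P_X$ and $P_Y$. By \eqref{eq:mom}, separability and dominated convergence, $r_n\to0$.

\begin{theorem}\label{thm:general}
(i) For every law satisfying \eqref{eq:mom},
\[
H^*\le D\le\inf_{n\ge0}\,(n^2H^*+r_n).
\]
In particular, for fixed $P_X$ and $P_Y$, $D\to0$ if and only if $H^*\to0$.

(ii) Let $k_\X,k_\Y$ be bounded and let $P_Z$ be non-atomic. Then $H^*\to0$ implies $D\to0$ along every sequence of laws with $Z$-marginal $P_Z$ if and only if $(\X,\sqrt{\rho_\X})$ and $(\Y,\sqrt{\rho_\Y})$ are totally bounded.
\end{theorem}
\begin{proof}
(i) Let $\Pi,\Pi'$ be orthogonal projections of rank at most $n$ on $\Hs_\X,\Hs_\Y$. Then $\E\|(\Pi\otimes\Pi')S_Z\|^2\le n^2H^*$, and
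\begin{equation}\label{eq:res}
\|S_Z-(\Pi\otimes\Pi')S_Z\|^2\le\|(\Pi^\perp\otimes I)S_Z\|^2+\|(I\otimes\Pi'^\perp)S_Z\|^2 .
\end{equation}
The element $(\Pi^\perp\otimes I)S_Z$ is the conditional cross-covariance of $\Pi^\perp\varphi(X)$ and $\psi(Y)$. Its squared norm is therefore at most $\E[\|\Pi^\perp\varphi(X)\|^2|Z]\,\E[\|\psi(Y)\|^2|Z]$, which has mean at most $(\E\|\Pi^\perp\varphi(X)\|^4)^{1/2}d_0(Y)$. Treat the other term symmetrically and take the infimum over $\Pi,\Pi'$.

(ii) If both spaces are totally bounded, projecting on the spans of finite nets shows that $r_n\to0$ uniformly over all laws, and (i) applies.

Suppose instead that $\X$, say, is not totally bounded. There is a separated sequence $\varphi(x_j)$, which we may take weakly convergent. Put $\mu_j=\frac12(\delta_{x_{2j}}-\delta_{x_{2j+1}})$. The vectors $\varphi(\mu_j)$ tend weakly to zero, and their norms are bounded above and below. Choose $N$ of them whose pairwise inner products are at most $1/N$ in absolute value. Their Gram matrix has norm at most $C$. Let $\Delta_Z=\mu_J\otimes\nu$, where $J$ is uniform on the chosen indices and $\nu$ is as in the proof of Theorem~\ref{thm:fixed}. Then $D\ge c$ and $H^*\le C/N$.
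\end{proof}

\subsection{Euclidean distances}\label{sec:euc}
Let $\X=\R^p$, $\Y=\R^q$ and $0<\alpha,\beta<2$. Take $\rho_\X(x,x')=|x-x'|^\alpha$ and $\rho_\Y(y,y')=|y-y'|^\beta$, with the distance-induced kernels based at the origin. CdCov is the case $\alpha=\beta=1$. Put
\[
a=\frac p\alpha,\quad b=\frac q\beta,\quad m=\max(a,b),\quad \iota=1_{\{a=b\}},\qquad
\omega(\eps)=\big(\eps\log^\iota(e+1/\eps)\big)^{1/(m+1)},
\]
with $\omega(0)=0$. The function $\omega$ is increasing and satisfies $\omega(\eps\eps')\le2\omega(\eps)\omega(\eps')$. Let $\mathcal P_s$ be the class of laws with $\E|X|^{\alpha s}\le1$ and $\E|Y|^{\beta s}\le1$. Up to scaling, \eqref{eq:mom} corresponds to $s=2$.

\begin{theorem}\label{thm:main}
(i) Let $s>2$. There is $C=C(p,q,\alpha,\beta,s)$ such that, for every $\Z$ and every law in $\mathcal P_s$,
\[
H^*\le D\le C\,\omega(H^*).
\]

(ii) There is $c=c(p,q,\alpha,\beta)>0$ with the following property. For every non-atomic $P_Z$ and every $\eps\in(0,1]$, some law with $Z$-marginal $P_Z$ has $|X|,|Y|\le1$, $\V$ constant, $H^*\le\eps$ and $D\ge c\,\omega(\eps)$.

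(iii) For every non-atomic $P_Z$, the class $\mathcal P_2$ contains laws with $Z$-marginal $P_Z$, $D=1/4$ and $H^*$ arbitrarily small.
\end{theorem}

The upper bound rests on three lemmas. By \citet[Lemma~1]{SRB}, there is a weight $w_\X(t)=c_{p,\alpha}|t|^{-p-\alpha}$ with $\int(1-\cos\langle t,x\rangle)w_\X(t)\,dt=|x|^\alpha$. Hence $\varphi(x)\mapsto e^{i\langle\cdot,x\rangle}-1$ extends to a map from $\Hs_\X$ into $L^2(w_\X)$ that preserves inner products. For finitely supported $\mu$,
\begin{equation}\label{eq:four}
\|\varphi(\mu)\|^2=\int|\hat\mu(t)-\hat\mu(0)|^2w_\X(t)\,dt .
\end{equation}
Let $\ell_\X(t)=|t|^2$ for $|t|\le1$ and $\ell_\X(t)=|t|^{p+\alpha}$ for $|t|>1$. Define $w_\Y$ and $\ell_\Y$ in the same way.

\begin{lemma}\label{lem:cut}
Let $\chi\in C_c^\infty(\R^p)$ be real.
\begin{itemize}
\item[(a)] The real and imaginary parts of $x\mapsto\chi(x)(e^{i\langle t,x\rangle}-1)$ lie in $\Hs_\X$ and have squared norm at most $C_\chi\ell_\X(t)$.
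\item[(b)] There is a bounded operator $M_\chi$ on $\Hs_\X$ with $M_\chi\varphi(x)=\chi(x)\varphi(x)$. Its norm is unchanged when $\chi$ is dilated.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\mu$ be finitely supported with $\|\varphi(\mu)\|\le1$, and put $f=\widehat{\chi\mu}$. Adding a multiple of $\delta_0$ to $\mu$ changes neither $\varphi(\mu)$ nor $f-f(0)$, so we may assume $\hat\mu(0)=0$. With $\vartheta(t)=(1+|t|)^{(p+\alpha)/2}$, \eqref{eq:four} gives $\|\hat\mu/\vartheta\|_{L^2}\le C$.

We have $f=\kappa*\hat\mu$ for a Schwartz function $\kappa$ determined by $\chi$. Since $\vartheta(u)\le\vartheta(t)\vartheta(t-u)$,
\[
(|f|+|\nabla f|)/\vartheta\le\big[(|\kappa|+|\nabla\kappa|)\vartheta\big]*|\hat\mu/\vartheta| .
\]
The right side is bounded by $C_\chi$ in $L^\infty$ (Cauchy--Schwarz) and in $L^2$ (Young). The first bound gives $|f(t)-f(0)|^2\le C_\chi\ell_\X(t)$. Now $f(t)-f(0)=\int\chi(x)(e^{i\langle t,x\rangle}-1)\,d\mu$, and the vectors $\varphi(\mu)$ with $\mu$ finitely supported are dense in $\Hs_\X$. So (a) follows from the Riesz representation theorem.

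Using the first bound on $|t|\le1$, where $|t|^2w_\X$ is integrable, and both bounds on $|t|>1$, we get $\|\varphi(\chi\mu)\|^2=\int|f-f(0)|^2w_\X\le C_\chi$. Thus $M_\chi$ is well defined and bounded. Dilation invariance follows from $k_\X(Rx,Rx')=R^\alpha k_\X(x,x')$.
\end{proof}

The next lemma is the main step. We write each distance as a scale mixture of Gaussian kernels, as in \citet{Schoenberg}, and split the pairs of scales along a hyperbola, as in hyperbolic cross approximation \citep{DTU}. Beyond the hyperbola, estimating each pair of scales separately would lose a logarithm. We avoid this loss by integrating along hyperbolas before estimating.

\begin{lemma}\label{lem:ball}
Let $\sigma$ be a random signed measure on $\{|x|\le1\}\times\{|y|\le1\}$ with $\E\|\sigma\|_\TV^2\le1$ and $\lambda(\Phi(\sigma))\le\eps$. Then $\E\|\Phi(\sigma)\|^2\le C\omega(\eps)$, where $C=C(p,q,\alpha,\beta)$.
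\end{lemma}
\begin{proof}
We may assume $\eps>0$. Replace $\sigma$ by $\int(\delta_x-\delta_0)\otimes(\delta_y-\delta_0)\,d\sigma(x,y)$. Since $\varphi(0)=0$ and $\psi(0)=0$, this leaves $\Phi(\sigma)$ unchanged. Now $\sigma$ has vanishing marginals and $\E\|\sigma\|_\TV^2\le16$. For a function $f$ of $(x,y,x',y')$ write $\I[f]=\E\iint f\,d\sigma\,d\sigma$. Then $|\I[f]|\le16\sup|f|$, the supremum being over the unit balls, and $\E\|\Phi(\sigma)\|^2=\I[\rho_\X\rho_\Y]$.

\emph{Step 1: decomposition into scales.} Put $g_\alpha(r)=\exp(-r^{2/\alpha})$. For $u,v>0$ let
\[
G(u,v)=\I\big[(1-g_\alpha(u\rho_\X))(1-g_\beta(v\rho_\Y))\big]=\I\big[g_\alpha(u\rho_\X)\,g_\beta(v\rho_\Y)\big].
\]
As $\alpha<2$, we have $\int_0^\infty(1-g_\alpha(ur))u^{-2}du=c_\alpha r$ with $0<c_\alpha<\infty$. Fubini's theorem gives
\begin{equation}\label{eq:mix}
c_\alpha c_\beta\,\E\|\Phi(\sigma)\|^2=\int_0^\infty\!\!\int_0^\infty G(u,v)\,\frac{du\,dv}{u^2v^2}.
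\end{equation}
The first expression for $G$ yields
\begin{equation}\label{eq:G1}
G(u,v)\le C\min(1,u^{2/\alpha})\min(1,v^{2/\beta}).
\end{equation}
The second yields $G(u,v)=\E|\hat\sigma(u^{1/\alpha}\xi,v^{1/\beta}\xi')|^2\ge0$, where $\xi\sim N(0,2I_p)$, $\xi'\sim N(0,2I_q)$ and $\sigma$ are independent.

Because the marginals vanish, $\hat\sigma(t,t')=\int(e^{i\langle t,x\rangle}-1)(e^{i\langle t',y\rangle}-1)\,d\sigma$. Apply Lemma~\ref{lem:cut}(a) with cut-offs equal to one on the unit balls. It writes $\hat\sigma(t,t')$ as a combination of four terms $\langle\Phi(\sigma),f\otimes g\rangle$ with $\|f\otimes g\|^2\le C\ell_\X(t)\ell_\Y(t')$. Hence $\E|\hat\sigma(t,t')|^2\le C\eps\,\ell_\X(t)\ell_\Y(t')$.

Next, $\E\ell_\X(u^{1/\alpha}\xi)$ is at most $C(u^{2/\alpha}+u^{1+a})$ for $u\le1$, and at most $Cu^{1+a}$ for $u>1$. With $\gamma=\min(a,b,2/\alpha-1,2/\beta-1)>0$, we conclude that
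\begin{equation}\label{eq:G2}
G(u,v)\le C\eps\,uv\,\tau_a(u)\tau_b(v),\qquad \tau_a(u)=\begin{cases}u^\gamma,&u\le1,\\ u^a,&u>1.\end{cases}
\end{equation}

\emph{Step 2: the region $uv\le R$.} Fix $R\ge1$ and put $N(r)=r^m\log^\iota(er)$. For $r\ge1$,
\begin{equation}\label{eq:hyp}
\int_1^ru^a(r/u)^b\,\frac{du}u\le CN(r).
\end{equation}
The region is covered by $\{u\le1,v>R\}$, $\{v\le1,u>R\}$ and $\Omega=\{u\le R,\,v\le R,\,uv\le R\}$. By \eqref{eq:G1}, the first two sets contribute at most $C/R$ to \eqref{eq:mix}. Split $\Omega$ according to whether $u$ and $v$ exceed one. By \eqref{eq:G2} and \eqref{eq:hyp}, its contribution is at most
\[
C\eps\iint_\Omega\tau_a(u)\tau_b(v)\frac{du\,dv}{uv}\le C\eps\Big(1+R^a+R^b+\int_1^RN(r)\frac{dr}r\Big)\le C\eps N(R).
\]

\emph{Step 3: the region $uv>R$.} This region contributes $\int_R^\infty Q(r)r^{-2}dr$, where
\[
Q(r)=\int_0^\infty G(u,r/u)\,\frac{du}u .
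\]
At $r=R$, use \eqref{eq:G1} for $u\le1$ and for $u\ge R$, and use \eqref{eq:G2} and \eqref{eq:hyp} in between. This gives $Q(R)\le C+C\eps RN(R)$.

By Fubini's theorem and the scale invariance of $du/u$,
\[
Q(r)=\I[\Lambda(r\rho_\X\rho_\Y)],\qquad \Lambda(t)=\int_0^\infty(1-g_\alpha(u))(1-g_\beta(t/u))\,\frac{du}u .
\]
The function $\Lambda$ is finite and increasing, with $\Lambda(0)=0$. For $t>0$ and $\theta\ge1$, Frullani's integral gives
\[
0\le\Lambda(\theta t)-\Lambda(t)\le\int_0^\infty\big(g_\beta(t/u)-g_\beta(\theta t/u)\big)\frac{du}u=\log\theta .
\]
Therefore $Q(r)\le Q(R)+16\log(r/R)$ for $r\ge R$. The region contributes at most $(Q(R)+16)/R$.

\emph{Step 4: choice of $R$.} We have shown that $\E\|\Phi(\sigma)\|^2\le C(\eps N(R)+1/R)$ for all $R\ge1$. If $\omega(\eps)\le1$, take $R=1/\omega(\eps)$. Then $R\le1/\eps$, so $\eps N(R)\le2\omega(\eps)^{m+1}R^m=2\omega(\eps)$. If $\omega(\eps)>1$, the bound $\I[\rho_\X\rho_\Y]\le C$ suffices.
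\end{proof}

\begin{lemma}\label{lem:unb}
Let $s>2$, and let $\sigma$ be a random signed measure on $\R^p\times\R^q$ with
\begin{equation}\label{eq:K}
\E\Big(\int(1+|x|^\alpha)^{s/4}(1+|y|^\beta)^{s/4}\,d|\sigma|\Big)^2\le K
\end{equation}
and $\lambda(\Phi(\sigma))\le\eps$. Then $\E\|\Phi(\sigma)\|^2\le C\omega(\eps)$, where $C=C(p,q,\alpha,\beta,s,K)$.
\end{lemma}
\begin{proof}
Take a smooth $\chi_0:\R^p\to[0,1]$ that equals one on $|x|\le1/2$ and zero on $|x|\ge1$. For $i\ge1$ put $\chi_i(x)=\chi_0(2^{-i}x)-\chi_0(2^{1-i}x)$. These functions are dilates of $\chi_1$ and are supported in $2^{i-2}\le|x|\le2^i$. Moreover $\sum_{i\ge0}\chi_i=1$ and $\sum_{i\ge0}|\chi_i|\le3$. Define $\chi'_j$ on $\R^q$ likewise, and let $\sigma_{ij}=\chi_i(x)\chi_j'(y)\sigma$.

Since $\|\varphi(x)\otimes\psi(y)\|=2|x|^{\alpha/2}|y|^{\beta/2}$, dominated convergence gives $\Phi(\sigma)=\sum_{i,j}\Phi(\sigma_{ij})$ almost surely. Also $\Phi(\sigma_{ij})=(M_{\chi_i}\otimes M_{\chi'_j})\Phi(\sigma)$. By Lemma~\ref{lem:cut}(b), $\lambda(\Phi(\sigma_{ij}))\le C\eps$ uniformly in $i,j$.

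Let $R_{ij}=2^{i\alpha+j\beta}$. By \eqref{eq:K}, $\E\|\sigma_{ij}\|_\TV^2\le C_1R_{ij}^{-s/2}$. Push $\sigma_{ij}$ forward by $(x,y)\mapsto(2^{-i}x,2^{-j}y)$ and divide it by $(C_1R_{ij}^{-s/2})^{1/2}$. Up to a fixed unitary map of $\Hs$, this multiplies $\Phi(\sigma_{ij})$ by $K_{ij}^{-1/2}$, where $K_{ij}=C_1R_{ij}^{1-s/2}\le C_1$. Lemma~\ref{lem:ball} applies to the resulting measure and gives
\[
\E\|\Phi(\sigma_{ij})\|^2\le CK_{ij}\,\omega(C\eps/K_{ij})\le CK_{ij}^{m/(m+1)}\omega(\eps).
\]
As $s>2$, the numbers $K_{ij}^{m/(2m+2)}$ are summable. Minkowski's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) By \eqref{eq:cs}, $\sigma=\Delta_Z$ satisfies \eqref{eq:K} with $K=2^{s+2}$. Apply Lemma~\ref{lem:unb} and Proposition~\ref{prop:spec}.

(ii) Fix an integer $n$ with $2n>\max(p+\alpha,q+\beta)$. For $0<r\le1$ consider the finite difference
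\[
\mu_{x,r}=2^{-n}\sum_{l=0}^n(-1)^l\binom nl\delta_{x+lre_1/(2n)} ,
\]
and define $\nu_{y,r}$ on $\R^q$ in the same way. These measures have mass zero and total variation one. By \eqref{eq:four} and scaling, $\|\varphi(\mu_{x,r})\|^2=c\,r^\alpha$ with $c>0$ independent of $x$ and $r$. Since $|\hat\mu_{0,r}(t)|\le\min(1,(r|t|)^n)$,
\begin{equation}\label{eq:zeta}
|\hat\mu_{0,r}(t)|^2w_\X(t)\le Cr^{p+\alpha}\zeta(r|t|),\qquad \zeta(u)=\min(u^{2n-p-\alpha},u^{-p-\alpha})\le1 .
\end{equation}
Similarly, $|\hat\nu_{0,r}|^2w_\Y\le Cr^{q+\beta}$.

Let $L\ge0$ be an integer. Take independent $U,U',J$, with $U$ and $U'$ uniform on the centered balls of radius $1/2$ in $\R^p$ and $\R^q$. Let $J=L$ if $a>b$, let $J=0$ if $a<b$, and let $J$ be uniform on $\{0,\dots,L\}$ if $a=b$. By Remark~\ref{rem:real}, there is a law with
\[
\Delta_Z=\mu_{U,r}\otimes\nu_{U',r'},\qquad r=2^{-J/\alpha},\quad r'=2^{-(L-J)/\beta}.
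\]
It has $|X|,|Y|\le1$ and $\V^2\equiv D=c\,2^{-L}$.

To bound $H^*$, let $F\in\Hs$ be a unit vector, with image $\tilde F$ in $L^2(w)$, where $w=w_\X\otimes w_\Y$. Then
\[
\langle\Phi(\mu_{x,r}\otimes\nu_{y,r'}),F\rangle=\iint e^{i\langle t,x\rangle+i\langle t',y\rangle}\,\hat\mu_{0,r}(t)\hat\nu_{0,r'}(t')\overline{\tilde F(t,t')}\,w(t,t')\,dt\,dt' .
\]
As a function of $(x,y)$, this is the Fourier transform of a function in $L^1\cap L^2$. The pair $(U,U')$ has a bounded density. So Plancherel's theorem, \eqref{eq:zeta} and $\iint|\tilde F|^2w=1$ give
\[
\E\langle S_Z,F\rangle^2\le C\iint\E\big[|\hat\mu_{0,r}|^2|\hat\nu_{0,r'}|^2w\big]\,|\tilde F|^2w
\le C2^{-L}\sup_{u>0}\E\big[2^{-Ja-(L-J)b}\zeta(2^{-J/\alpha}u)\big].
\]
In all three cases $2^{-Ja-(L-J)b}=2^{-Lm}$. Moreover $\sum_{j\in\mathbb Z}\zeta(2^{-j/\alpha}u)\le C$ uniformly in $u$. Hence
\[
H^*\le\eps_L:=C_2\,2^{-L(m+1)}(L+1)^{-\iota},
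\]
where we may take $C_2>1$. Given $\eps\le1$, choose the least $L$ with $\eps_L\le\eps$. Then $L\ge1$ and $\omega(\eps)\le\omega(\eps_{L-1})\le C2^{-L}\le CD$.

(iii) Let $J$ be a function of $Z$ with $P(J=j)=4^{-j}/N$ for $1\le j\le N$, and $J=0$ otherwise. On $\{J=0\}$ put $(X,Y)=(0,0)$. Given $Z$ with $J=j\ge1$, let $(X,Y)$ equal $(0,0)$ or $(2^{j/\alpha}e_1,2^{j/\beta}e_1)$ with equal probability. Then $\E|X|^{2\alpha}=\E|Y|^{2\beta}=1/2$.

On $\{J=j\}$ we have $S_Z=\frac14\varphi(2^{j/\alpha}e_1)\otimes\psi(2^{j/\beta}e_1)=2^{j-1}F_j$ for a unit vector $F_j$. Thus $D=1/4$, and $4NH^*$ is the norm of the Gram matrix of $F_1,\dots,F_N$. With $\theta=2^{-|i-j|/\alpha}$,
\[
|\langle F_i,F_j\rangle|\le\frac{1+\theta^\alpha-(1-\theta)^\alpha}{2\theta^{\alpha/2}}\le\theta^{\alpha/2}+\theta^{1-\alpha/2}.
\]
The absolute row sums of the Gram matrix are therefore bounded, and $H^*\le C/N$.
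\end{proof}

\begin{remark}
In terms of kernel selection, Theorem~\ref{thm:main} says the following. If a law in $\mathcal P_s$, $s>2$, has $D\ge\delta$ with $\delta\le1/2$, then some kernel $\eta\otimes\eta$ with $\E\eta(Z)^2=1$ has \HC\ at least $c\,\delta^{m+1}/\log^\iota(1/\delta)$. In the worst case no kernel with $\E k_\Z(Z,Z)\le1$ does better, up to a constant factor.
\end{remark}

\subsection{Gaussian kernels}
For Gaussian kernels on $\X$ and $\Y$, with their matched semimetrics, the equivalence is linear up to a logarithmic factor.

\begin{theorem}\label{thm:gauss}
Let $\X=[0,1]^p$, $\Y=[0,1]^q$, $k_\X(x,x')=e^{-|x-x'|^2}$ and $k_\Y(y,y')=e^{-|y-y'|^2}$. Fix a non-atomic $P_Z$. Over all laws with this $Z$-marginal, as $\eps\to0$,
\[
\sup\{D:\ H^*\le\eps\}\asymp\eps\left(\frac{\log(1/\eps)}{\log\log(1/\eps)}\right)^{p+q},
\]
with constants depending only on $p$ and $q$. The upper bound holds for every $P_Z$.
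\end{theorem}
\begin{proof}
Put $L_\eps=\log(1/\eps)/\log\log(1/\eps)$. For $x\in[0,1]$, the unit vectors
\[
g(x)=\big(e^{-x^2}(2^l/l!)^{1/2}x^l\big)_{l\ge0}\in\ell^2
\]
satisfy $\langle g(x),g(x')\rangle=e^{-(x-x')^2}$. So we may identify $\varphi(x)\otimes\psi(y)$ with the tensor product of $g$ over the $p+q$ coordinates.

Keeping the first $n$ entries in each factor is a projection of rank $n^{p+q}$. It changes $\varphi(x)\otimes\psi(y)$ by at most $C2^n/n!$ in squared norm. Since $\|\Delta_z\|_\TV\le2$, we get $D\le n^{p+q}H^*+C2^n/n!$. For $n=\lceil2L_\eps\rceil$ and small $\eps$ we have $2^n/n!\le\eps$, which proves the upper bound.

For the lower bound, let $\mu$ be a signed measure on $\{0,1/n,\dots,1\}$ and write $g(\mu)=\int g\,d\mu$. For $l\le n$ we have $|\int e^{-x^2}x^l\,d\mu|\le n^{n/2}\|g(\mu)\|$. The coefficients of each Lagrange polynomial of this grid have absolute sum at most $(2n)^n$. Hence, for large $n$,
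\[
\|\mu\|_\TV\le e(n+1)(2n)^nn^{n/2}\|g(\mu)\|\le n^{2n}\|g(\mu)\| .
\]
The measures of mass zero on the grid form an $n$-dimensional space, so they have a basis with orthonormal images under $g$. Tensor products of these give $N=n^{p+q}$ measures $\mu\otimes\nu$ on $\X\times\Y$ with orthonormal images under $\Phi$. Each has factors of mass zero with $\|\mu\|_\TV\|\nu\|_\TV\le n^{2n(p+q)}$.

Take $n=\lfloor L_\eps/(5(p+q))\rfloor$, so that $\sqrt{N\eps}\,n^{2n(p+q)}\le1$ for small $\eps$. After rescaling the two factors, Remark~\ref{rem:real} lets us take $\Delta_Z$ to be $\sqrt{N\eps}$ times a uniformly chosen one of these measures. Then $H^*=\eps$ and $D=N\eps$.
\end{proof}

\section{Reparametrization of the conditioning variable}\label{sec:rep}
If $T:\Z\to\R^d$ is a Borel injection, then $T(Z)$ and $Z$ generate the same $\sigma$-algebra. Replacing $Z$ by $T(Z)$ therefore leaves the random variable $\V(Z)$ unchanged, whereas it changes \HC. We now show that removing this dependence on coordinates restores the equivalence.

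Fix a continuous kernel $k$ on $\R^d$ with $k(z,z)=1$ for all $z$, and with $k_0:=|k(z_0,z_1)|<1$ for some $z_0,z_1$. A Gaussian kernel of any fixed bandwidth is an example. The \HC\ of $(X,Y,T(Z))$ with conditioning kernel $k$ is $H(k_T)$, where $k_T(z,z')=k(T(z),T(z'))$. Let $H^\sharp=\sup_TH(k_T)$, the supremum being over Borel injections.

\begin{theorem}\label{thm:rep}
(i) For every law satisfying \eqref{eq:mom}, with $C_k=(2/(1-k_0))^{1/2}$,
\[
\sqrt{H^\sharp}\le\E\V(Z)\le\inf_{n\ge0}\big(C_kn^2\sqrt{H^\sharp}+\sqrt{r_n}\big).
\]
(ii) In the setting of Section~\ref{sec:euc}, for $s>2$ and every law in $\mathcal P_s$,
\[
H^\sharp\le\big(\E\V(Z)\big)^2\le C\,\omega(H^\sharp),\qquad C=C(p,q,\alpha,\beta,s,k_0).
\]
The modulus is optimal: the laws of Theorem~\ref{thm:main}(ii) have $H^\sharp\le\eps$ and $(\E\V(Z))^2\ge c\,\omega(\eps)$.
\end{theorem}
\begin{proof}
(i) The lower bound follows from \eqref{eq:H}, since $|k|\le1$ and $|h(z,z')|\le\V(z)\V(z')$. Let
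\[
\Gamma=\sup_{|\eta|\le1}\|\E[\eta(Z)S_Z]\|^2=\sup_{\|F\|\le1}\big(\E|\langle S_Z,F\rangle|\big)^2 .
\]
The first supremum may be restricted to $\eta=1_E-1_{E^c}$ with $E$ Borel. Fix such an $E$, and put $W_0=\E[1_E(Z)S_Z]$ and $W_1=\E[1_{E^c}(Z)S_Z]$.

Take a bounded Borel injection $T_0:\Z\to\R^d$. Let $T_n=z_0+T_0/n$ on $E$ and $T_n=z_1+T_0/n$ on $E^c$. For large $n$ the map $T_n$ is injective. By dominated convergence in \eqref{eq:H},
\[
H(k_{T_n})\to\|W_0\|^2+\|W_1\|^2+2k(z_0,z_1)\langle W_0,W_1\rangle\ge\frac{1-k_0}2\|W_0-W_1\|^2 .
\]
Hence $\Gamma\le C_k^2H^\sharp$. For $\Pi,\Pi'$ as in Theorem~\ref{thm:general}, expansion in an orthonormal basis gives $\E\|(\Pi\otimes\Pi')S_Z\|\le n^2\sqrt\Gamma$. The bound on the mean of \eqref{eq:res} now proves (i).

(ii) We use the little Grothendieck theorem \citep[Section~5]{Pisier}. It states that for every linear map $A$ from real $\ell_\infty^n$ to a Hilbert space, there is a probability vector $(\theta_l)$ with $\|A\eta\|^2\le\frac\pi2\|A\|^2\sum_l\theta_l\eta_l^2$ for all $\eta$.

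Let $E_1,\dots,E_n$ be a Borel partition of $\Z$ into sets of positive probability, and put $\sigma_l=\E[1_{E_l}(Z)\Delta_Z]$. The map $A\eta=\sum_l\eta_l\Phi(\sigma_l)$ has $\|A\|^2\le\Gamma$. Take $(\theta_l)$ as above and set $\varpi_l=(\theta_l+P_Z(E_l))/2$. Let $\sigma$ be the random measure that equals $\sigma_l/\varpi_l$ with probability $\varpi_l$. Since $\|A\eta\|^2\le\pi\Gamma\sum_l\varpi_l\eta_l^2$, we have $\lambda(\Phi(\sigma))\le\pi\Gamma$.

Let $f(z)$ be the inner integral in \eqref{eq:K} for the measure $\Delta_z$. For $\sigma$, the left side of \eqref{eq:K} is at most
\[
\sum_l\frac{(\E[1_{E_l}(Z)f(Z)])^2}{\varpi_l}\le2\,\E f(Z)^2\le2^{s+3}.
\]
Lemma~\ref{lem:unb} therefore gives
\[
\Big(\sum_l\|\E[1_{E_l}(Z)S_Z]\|\Big)^2=\big(\E\|\Phi(\sigma)\|\big)^2\le C\omega(\pi\Gamma)\le C\omega(H^\sharp).
\]
Take increasing finite partitions that generate the Borel $\sigma$-algebra up to null sets. By martingale convergence, the left side tends to $(\E\|S_Z\|)^2$, which proves the upper bound. Optimality follows because $H^\sharp\le H^*$ and $\V$ is constant in Theorem~\ref{thm:main}(ii).
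\end{proof}

\section{Discussion}
The gap between distance and kernel measures noted by \citet{SS} comes from fixing a kernel and coordinates for the conditioning variable. With both fixed, the measures are inequivalent whenever $Z$ is not discrete. When either is optimized, they are equivalent, with a modulus governed by $X$ and $Y$ alone. We determined this modulus up to constant factors for powers of Euclidean distances and for Gaussian kernels on cubes. On general spaces of negative type, we do not claim that the modulus in Theorem~\ref{thm:general} is optimal.

All our statements concern population quantities. The optimal kernel depends on the unknown law, so the results do not by themselves give a test, and they are consistent with the hardness theorem of \citet{SP}. They quantify how much signal a kernel selection procedure, such as that of \citet{He}, could recover in the worst case.

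\end{document}
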